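\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newcommand{\Dist}{\mathrm{Dist}}
\newcommand{\cX}{\mathcal X}
\newcommand{\cY}{\mathcal Y}

\title{Why Is Adversarial Preference Sampling Twice as Fast?\\ A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The speed of preference learning depends on which pairs of responses are used for training.
For tabular Direct Preference Optimization (DPO) with optimal learning rates, \citet{huang} showed that always choosing the pair with the largest reward margin error takes fewer than half the iterations of uniform sampling.
We give a shorter proof of this theorem, which also explains the factor of two.
Once the optimum is suitably normalized, an adversarial step \emph{sets the two largest of the $N$ parameter errors to zero}.
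It therefore removes at least a fraction $2/N$ of the squared error, while a uniform step removes a fraction $1/N$ on average.
The proof rests on one expansion of a square, uses no auxiliary lemma, and treats any number of contexts and any reference policy at once.
\end{abstract}

\section{Introduction}

Direct Preference Optimization \citep{dpo} aligns a language model by training it on pairs of responses.
At the optimum, the model's \emph{implicit} reward margin on each pair agrees with the \emph{explicit} margin given by the reward function.
The disagreement between the two margins is thus a natural score for deciding which pair to train on next.

\citet{huang} build a data selection method on this score.
Its theoretical support is their Theorem~3.1, which compares an adversarial sampler, taking the pair of highest score, with a uniform sampler:
\[
T_{adv}(\varepsilon)<0.5\,T_u(\varepsilon).
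\]
Here $T$ counts the iterations needed to shrink the error by a factor $\varepsilon$.
Their proof, the only one we know, linearizes the update by the mean value theorem, follows a centered variance, and derives an inequality between that variance and the range of the errors.
A final paragraph sketches the passage from one context to many.
The constant appears only at the end of these calculations, which prompts a question:

\begin{center}
\emph{Can the factor of two be read directly from what the adversarial step does?}
\end{center}

It can, because the optimal parameter is determined only up to one additive constant per context.
We choose these constants anew at each step, so that the largest and smallest errors in each context are opposite numbers.
The adversarial step then cancels the two largest errors of the whole table against each other.
This gives the full theorem, with the same two convergence rates, in about half a page.

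\section{Preliminaries}\label{sec:prelim}

We use the setting of \citet{huang}.

\textbf{Tabular policies.}
Let $\cX$ be a finite set of contexts and $\cY$ a finite set of responses, with $|\cY|\ge2$, and put $N=|\cX||\cY|$.
Fix a reward $r:\cX\times\cY\to[0,1]$, a reference policy $\pi_{\mathrm{ref}}>0$ and $\beta>0$.
A table $\theta\in\mathbb R^{\cX\times\cY}$ defines the policy $\pi_\theta(y|x)\propto\exp\theta(x,y)$ and the implicit reward $\hat r_\theta(x,y)=\beta\log\frac{\pi_\theta(y|x)}{\pi_{\mathrm{ref}}(y|x)}$.
The optima are the tables for which $\hat r_\theta-r$ depends on $x$ alone, namely
\begin{equation}\label{eq:opt}
\theta^*(x,y)=r(x,y)/\beta+\log\pi_{\mathrm{ref}}(y|x)+c(x),\qquad c:\cX\to\mathbb R\text{ arbitrary}.
\end{equation}

\textbf{Margins and error.}
The implicit and explicit margins of a triple $(x,y,y')$ are
\[
m=\hat r_\theta(x,y)-\hat r_\theta(x,y'),\qquad m^*=r(x,y)-r(x,y'),
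\]
and its score is $M_1(x,y,y')=|m-m^*|$.
The error of $\theta$ is the root mean square score:
\begin{equation}\label{eq:dist}
\Dist(\theta,\theta^*)^2=\frac1{|\cX||\cY|^2}\sum_{x,y,y'}M_1(x,y,y')^2 .
\end{equation}
Neither $M_1$ nor $\Dist$ depends on the choice of $c$ in Equation~\eqref{eq:opt}.

\textbf{Stochastic DPO.}
Each iteration selects a triple and updates $\theta^{t+1}=\theta^t-\eta^t\nabla\ell(\theta^t)$, where
\[
\ell=-\tfrac12\big[\sigma(m^*)\log\sigma(m)+\sigma(-m^*)\log\sigma(-m)\big]
\]
is the DPO loss averaged over the two orders of the pair, and $\sigma$ is the logistic function.
The \emph{optimal learning rate} is the $\eta^t\ge0$ that minimizes $\Dist(\theta^{t+1},\theta^*)$ for the selected triple.
The \emph{uniform sampler} draws the triples independently and uniformly from $\cX\times\cY^2$.
The \emph{adversarial sampler} takes a triple maximizing $M_1$, with ties broken arbitrarily.

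\textbf{Iteration counts.}
Assume that $\theta^0$ is not optimal, and let $0<\varepsilon<1$.
In the proof of \citet{huang}, the expected number of iterations is the real time at which the relative mean square error
\[
e(t)=\mathbb E\big[\Dist(\theta^t,\theta^*)^2\big]\big/\Dist(\theta^0,\theta^*)^2
\]
reaches $\varepsilon^2$.
To make this precise, interpolate geometrically between integers, $e(k+u)=e(k)^{1-u}e(k+1)^u$ for $0<u<1$, and put
\[
T(\varepsilon)=\inf\{t>0:e(t)\le\varepsilon^2\}.
\]
Subscripts $u$ and $adv$ indicate the sampler.
Appendix~\ref{app:examples} gives the version for whole iterations, and shows that the theorem would be false if $T$ were read as an expected hitting time.

\section{The Cancellation Argument}

\S\ref{sec:idea} describes the argument and compares it with the earlier one.
\S\ref{sec:theory} states the theorem.

\subsection{Formulation}\label{sec:idea}

Regard $\xi=\beta(\theta-\theta^*)$ as a table of $N$ errors, with one row for each context.
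A DPO step transfers some amount between two entries of a row, and the optimal transfer makes them equal.
The progress made is proportional to the squared score of the selected triple.
For a uniform triple, the mean of this squared score is $\Dist^2$ by definition.

\textbf{Choosing the optimum.}
Changing $c(x)$ shifts row $x$ of $\xi$ and has no effect on the algorithm.
We may therefore center every row at the midpoint of its range.
The adversarial pair then holds the errors $h$ and $-h$, where $h$ is the largest absolute value in the table, and the step turns both into zero.
The two largest of $N$ squares make up at least $2/N$ of their sum.
This is where the factor of two comes from.

\textbf{Relationship with the existing proof.}
We keep from \citet{huang} the error table and the plan of estimating one step at a time.
The following parts of their proof are no longer needed.
\begin{itemize}
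\item \emph{Linearizing the sigmoid.} They apply the mean value theorem and optimize over the learning rate times the resulting derivative. We need only the direction of the gradient.
\item \emph{Centering at the mean.} They follow the variance about the mean and convert it back to $\Dist$. We expand $\Dist^2$ once, in a form that holds for every centering.
\item \emph{A separate range inequality.} They sum a product inequality over all responses and combine it with $(a-b)^2\ge-4ab$. We only bound a sum by its number of terms times its largest term.
\item \emph{Reductions.} They first take a single context and a uniform reference policy. We work with the general table from the start.
\end{itemize}

\subsection{Theoretical Analysis}\label{sec:theory}

The following is Theorem~3.1 of \citet{huang}, together with the two rates obtained in its proof.
We prove it in Appendix~\ref{app:proof}.

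\begin{theorem}\label{thm:main}
In the setting of \S\ref{sec:prelim}, with optimal learning rates,
\begin{equation}\label{eq:rates}
e_u(t)=\Big(1-\frac1N\Big)^t,\qquad e_{adv}(t)\le\Big(1-\frac2N\Big)^t\qquad\text{for all }t>0,
\end{equation}
and, for every $0<\varepsilon<1$,
\[
T_{adv}(\varepsilon)<0.5\,T_u(\varepsilon).
\]
\end{theorem}

For $N>2$, solving Equation~\eqref{eq:rates} for $t$ returns the counts $2\log\varepsilon/\log(1-1/N)$ and $2\log\varepsilon/\log(1-2/N)$ that \citet{huang} compare.
The proof establishes the strict inequality for these two numbers as well.
The constant $0.5$ cannot be lowered (Appendix~\ref{app:examples}).

\section{Discussion}

\textbf{Conclusion.}
The twofold speedup comes from the freedom to shift the optimum in each context.
With the right shift, an adversarial step erases the two worst entries of the error table, and the theorem follows by counting entries.

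\textbf{Limitations and future work.}
Like the original theorem, our proof assumes a tabular policy, exact preference probabilities, and a learning rate adapted to each sample.
It concerns the score $M_1$, and says nothing about the modified score $M_{AP}$ that \citet{huang} use in their experiments.
When responses share parameters, a step changes more than two errors, and a different argument would be needed.

\section*{Impact Statement}
This note simplifies the proof of a known convergence result. It introduces no new model, dataset or training procedure.

\appendix

\section{Related Work}

\textbf{Samplers for DPO.}
The setting, the theorem and both rates are due to \citet{huang}.
Earlier, \citet{shi} studied the same margin errors for tabular DPO with exact gradients, and separated linear from quadratic convergence according to the sampler.

\textbf{Pairwise averaging and greedy selection.}
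Replacing two numbers by their mean is the basic step of gossip algorithms \citep{boyd}.
The resulting drop in the sum of squares is standard, and so is the mean square analysis under uniform sampling \citep{aldous,cdsz}.
Greedy choices of the pair were studied by \citet{ustebay}.
Averaging is also a Kaczmarz projection.
For such projections, \citet{nutini} compare greedy and random selection, and \citet{haddock} express the gain through the ratio of the $\ell_2$ and $\ell_\infty$ norms of the residual.

\textbf{Variance and range.}
In statistical terms, the adversarial estimate says that a variance is at most a quarter of the squared range, which is the inequality of \citet{popoviciu}.
The derivation in \citet{huang} passes through the refinement of \citet{bhatia}.
Centering at the midpoint is a classical route to Popoviciu's inequality, and we claim no novelty for it.
Our contribution is to use it as the choice of the DPO optimum, so that one identity gives the learning rate, the progress of a step and the adversarial bound.
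The proof below does not invoke any of these results.

\section{Convergence of the Two Samplers}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:proof}

\begin{proof}
Fix the current table $\theta$ and write $D=\Dist(\theta,\theta^*)^2$.
Choose the constants $c(x)$ in Equation~\eqref{eq:opt} so that $\xi=\beta(\theta-\theta^*)$ satisfies $\max_y\xi(x,y)=-\min_y\xi(x,y)$ for every $x$, and keep them fixed during this step.
For each triple, $m-m^*=\xi(x,y)-\xi(x,y')$.
Expanding the squares in Equation~\eqref{eq:dist} gives, for any choice of $c$,
\begin{equation}\label{eq:key}
\frac N2\,D=\sum_{x,y}\xi(x,y)^2-\frac1{|\cY|}\sum_x\Big(\sum_y\xi(x,y)\Big)^2 .
\end{equation}

\emph{One step.}
Let $a=\xi(x,y)$ and $b=\xi(x,y')$ be the selected entries.
Since $d\ell/dm=\frac12(\sigma(m)-\sigma(m^*))$, the step replaces them by $a-s$ and $b+s$, where $s=\frac12\eta\beta^2(\sigma(m)-\sigma(m^*))$.
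If $a=b$, nothing moves.
Otherwise, as $\eta>0$ varies, $s$ takes every value with the sign of $a-b$.
The row sums in Equation~\eqref{eq:key} do not change, so the optimal step minimizes $(a-s)^2+(b+s)^2$.
It therefore replaces both entries by their mean, and lowers $\frac N2D$ by $\frac12(a-b)^2$.

\emph{Uniform sampler.}
The mean of $(a-b)^2$ is $D$, by Equation~\eqref{eq:dist}.
So the expected drop is $\frac12D$, which is a fraction $1/N$ of $\frac N2D$.

\emph{Adversarial sampler.}
Let $h=\max_{x,y}|\xi(x,y)|$.
By the choice of $c$, some row contains both $h$ and $-h$, so every triple of maximal score has $\{a,b\}=\{h,-h\}$.
Both entries become zero, and the drop is $2h^2$.
Equation~\eqref{eq:key} gives $\frac N2D\le Nh^2$, so this is at least a fraction $2/N$ of $\frac N2D$.

Iterating proves Equation~\eqref{eq:rates} at integer times, and geometric interpolation extends it to all $t>0$.
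At $t=T_u(\varepsilon)/2>0$ we have
\[
(1-2/N)^t<(1-1/N)^{2t}=\varepsilon^2 .
\]
By continuity, $(1-2/N)^t<\varepsilon^2$ also holds for some smaller $t>0$.
Hence $T_{adv}(\varepsilon)<0.5\,T_u(\varepsilon)$.
\end{proof}

For $a\ne b$, the optimal step $s=(a-b)/2$ corresponds to
\[
\eta=\frac{m-m^*}{\beta^2\,(\sigma(m)-\sigma(m^*))}.
\]
This is the learning rate that \citet{huang} write as $1/(\beta^2\sigma'(\lambda))$, with $\lambda$ given by the mean value theorem.
The two proofs thus analyze the same algorithm.

\subsection{Examples}\label{app:examples}

The following observations are not used in the proof. They show how far the statement can be pushed.
In the two numerical examples there is one context, $\pi_{\mathrm{ref}}$ is uniform and $\theta^0=0$, so that $\xi=-r$ initially, up to a constant.

\textbf{The constant is sharp.}
Let $N\ge4$ be even, and give reward $1$ to half of the responses and $0$ to the others.
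The centered errors are $\pm\frac12$, and the first adversarial step gives $e_{adv}(1)=1-2/N$.
For $\varepsilon^2=1-2/N$ we get $T_{adv}(\varepsilon)=1$, while
\[
T_u(\varepsilon)=\frac{\log(1-2/N)}{\log(1-1/N)}\longrightarrow2\qquad(N\to\infty).
\]

\textbf{Whole iterations.}
Let $K$ be the least positive integer $t$ with $e(t)\le\varepsilon^2$.
Equation~\eqref{eq:rates} gives $e_{adv}(t)<e_u(2t)$ for all $t>0$, and so
\[
K_{adv}\le\lceil K_u/2\rceil .
\]
The rounding cannot be dropped, since $K_{adv}=K_u=1$ whenever $\varepsilon^2\ge1-1/N$.

\textbf{Expected hitting times.}
One might instead count the expected number of steps until a run first satisfies $\Dist(\theta^t,\theta^*)\le\varepsilon\,\Dist(\theta^0,\theta^*)$.
Under that reading the inequality fails, and it fails with any constant in place of $0.5$.

Take $r=(1,1,\frac23,0)$, so that $\xi$ is $(0,0,1,3)$ up to shift and scale.
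Up to order, an adversarial step turns this vector into
\[
(\tfrac32,\tfrac32,1,0)=\tfrac32-\tfrac12\,(0,0,1,3).
\]
The shape repeats at half the scale, so every step exactly halves $\Dist$.
The adversarial hitting time is therefore $\lceil\log_2(1/\varepsilon)\rceil$, which is unbounded as $\varepsilon\to0$.

On the other hand, averaging the pairs $\{1,2\},\{3,4\},\{1,3\},\{2,4\}$ in this order makes any four numbers equal.
This is the finite termination phenomenon noted by \citet{cdsz}.
Each successive block of four uniform steps follows this pattern with probability $8^{-4}$, independently of the other blocks.
The expected uniform hitting time is thus at most $4\cdot8^4$ for every $\varepsilon$.

\end{document}
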